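# Near-Minimax Regret for Adversarial Restless Multi-Armed Bandits with Unknown Transitions and Bandit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

A restless multi-armed bandit (RMAB) consists of $N$ controlled Markov chains with $S$ states each, of which at most $B$ may be active at a time. We study $T$ episodes of length $H$ with unknown transitions, adversarial rewards and bandit feedback. The benchmark is the best policy that obeys the hard budget. Xiong and Li (2024) stated a regret bound of $\tilde O(NH\sqrt T+B\sqrt{SNHT})$ for this problem. We give an algorithm whose regret has leading term $\tilde O(H\sqrt{\kappa BNST})$, where $\kappa=\min\{S,H,N\}$, and we prove a lower bound of $\tilde\Omega(H\sqrt{(B+\kappa)NST})$ for $N\ge 8B$. The two match whenever one of $B,S,H$ is polylogarithmic. For fixed $S$, the factor $N$ in the earlier bound improves to the optimal $\sqrt{BN}$. For large $S$, the earlier bound cannot hold as stated. Our algorithm does not run in polynomial time, which is unavoidable unless NP = RP.

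## 1 Introduction

In an RMAB (Whittle, 1988), a decision maker (DM) watches $N$ arms and activates at most $B$ of them at each step. Every arm moves, whether active or not. The arms interact only through the budget, yet the optimal policy depends on their joint state, which takes $S^N$ values.

Xiong and Li (2024) introduced the adversarial RMAB (ARMAB). The kernels are fixed and unknown, the rewards change arbitrarily between episodes, and the DM sees only the rewards it collects. We ask how the best achievable regret depends on $N,B,S$ and $H$.

**Table 1.** Leading terms in our notation, without logarithmic factors.

| Paper | Rewards | Regret |
|---|---|---|
| Li and Tsuchiya (2026), applied to the joint MDP | Adversarial | Exponential in $N$ |
| Chen et al. (2021), applied to RMAB | Fixed, known | $BNH\sqrt{ST}$ |
| Xiong and Li (2024), as stated (see Section 5.1) | Adversarial | $NH\sqrt T+B\sqrt{SNHT}$ |
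| **This work, upper bound** | Adversarial | $H\sqrt{\kappa BNST}$ |
| **This work, lower bound** | Adversarial | $H\sqrt{(B+\kappa)NST}$ |

Our algorithm, DF-ARMAB, has four components. It estimates each arm's kernel (Section 4.1). It forecasts the rewards so that the errors cancel over every interval of episodes (Section 4.2). It corrects its planning model by comparing its own play with a policy computed in hindsight (Section 4.3). Finally, it best-responds to the forecast under the hard budget (Section 4.4).

Two facts about RMABs shape the bounds. First, the marginal value of an arm, plus its past reward, is a bounded submartingale under optimal play. This reduces the relevant variance from $B^2H^2$ to $BH^2$. Second, the budget can make arms complement one another. As a result, unknown kernels can cost a factor $\sqrt\kappa$ more than known ones. When $B,S,H$ are all large, a gap of $\sqrt{\min\{B,S,H\}}$ remains between our bounds.

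**Notations.** Let $d=NS$, $\kappa=\min\{S,H,N\}$ and $\iota=3\ln(8NSHT/\epsilon)$, where $\epsilon\in(0,1)$. The letters $C,c$ denote positive universal constants, and $\mathrm{poly}$ denotes a quantity of the form $C(NSH\iota)^C$. All three may change between occurrences. For vectors $v^t$ and an interval $I\subseteq[T]$, write $v^I=\sum_{t\in I}v^t$. The map $\mathrm{clip}_b$ projects each coordinate onto $[-b,b]$.

## 2 Related Work

**Adversarial MDP.** Jin et al. (2020) obtained $\sqrt T$ regret with unknown transitions and bandit feedback. The excess dependence on the number of states was removed by Tiapkin et al. (2025) under full information and by Kulkarni et al. (2026) under bandit feedback. Li and Tsuchiya (2026) and Zhang (2026) reached the minimax rate. These results are tabular, so for an RMAB they scale with $S^{N/2}$. The general framework of Liu et al. (2025) pays for the log-cardinality of the kernel class in its leading term. Here that quantity, of order $NS^2$, enters only lower-order terms.

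**Factored MDP.** Tian et al. (2020) and Chen et al. (2021) treat stochastic rewards using Bernstein bounds in the style of Azar et al. (2017). We use their expansion of a product kernel into single-factor errors. The bound of Chen et al. contains the logarithm of the joint state-space size, which is of order $N$ here.

**RMAB.** Planning is intractable in general (Papadimitriou and Tsitsiklis, 1999), so learning algorithms usually play index policies (Wang et al., 2023). The closest work is Xiong and Li (2024), who combine mirror descent on a relaxation with an index policy.

**Borrowed techniques.** Our forecaster is an instance of defensive forecasting (Vovk et al., 2005). Best-responding to unbiased forecasts follows Noarov et al. (2023). We also use implicit exploration (Neu, 2015), doubling epochs (Jaksch et al., 2010) and inverse-count bonuses (Lee and Oh, 2025). The marginal value of an arm is the marginal contribution of Bergemann and Välimäki (2010). The lower bound uses moment matching for $\ell_1$-norm estimation (Lepski et al., 1999; Cai and Low, 2011).

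## 3 Model and Problem Formulation

### 3.1 ARMAB: Adversarial RMAB

Arm $n$ has a state space $\mathcal S$ of size $S$, actions $\{0,1\}$ and a kernel $P_n(\cdot\mid s,a)$. Each episode starts in a fixed joint state $x_1\in\mathcal S^N$. At step $h\in[H]$, the DM observes $x_h$ and chooses
$$a_h\in\mathcal A_B=\{a\in\{0,1\}^N:\textstyle\sum_n a_n\le B\},\qquad 1\le B\le N.$$
The arms then move independently. In episode $t$, activating arm $n$ in state $s$ pays $r^t_i\in[0,1]$, where $i=(n,s)\in[d]$. Passive arms pay zero.

Let $\Pi$ be the finite set of maps $[H]\times\mathcal S^N\to\mathcal A_B$, and let $\mathcal M$ be the set of distributions on $\Pi$. For a trajectory, let $c_i$ count the activations of arm $n$ in state $s$. Then $c_i\le H$ and $\sum_ic_i\le BH$.

Let $q^{P'}(\pi)\in\mathbb R^d$ be the mean of $(c_i)_i$ under policy $\pi$ and kernels $P'$, extended linearly to $\mathcal M$. Write $q=q^P$ and
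$$\mathrm{OPT}(r)=\max_{\pi\in\Pi}\langle q(\pi),r\rangle,\qquad \mathrm{gap}_r(\pi)=\mathrm{OPT}(r)-\langle q(\pi),r\rangle .$$
By dynamic programming, no randomized or history-dependent policy exceeds $\mathrm{OPT}(r)$.

### 3.2 Online Setting and Learning Regret

The DM knows neither $P$ nor the rewards. In episode $t$ it runs a policy $\pi^t$, observes the trajectory, and observes $r_i^t$ whenever the count $c_i^t$ is positive. Its regret is
$$\Delta(T)=\mathrm{OPT}(r^{[T]})-\sum_{t=1}^T\langle q(\pi^t),r^t\rangle .$$
Unless stated otherwise, the reward sequence is arbitrary but fixed in advance.

## 4 RL Algorithm for ARMAB

Let $\mathcal G$ be the set of kernel families whose entries are multiples of $T^{-2}$. The parameters are
$$D=2NS^2\iota\ge\ln|\mathcal G|,\qquad \omega=160S^2\iota^2,\qquad \Lambda=216D^2H\omega,\qquad L=\lceil T^{3/4}\rceil,$$
$$\gamma=H\sqrt{\frac{B\iota}{dT}},\qquad \lambda=H\sqrt{\frac{\kappa B\iota T}{d}},\qquad \eta=\frac{\lambda}{3600\,d^2H^2\omega L}.$$
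Episodes are grouped into *epochs*, and epochs are cut into *blocks*. A block ends after $L$ episodes, or earlier if its epoch or the game ends.

> **Algorithm 1: DF-ARMAB.** For $t=1,\dots,T$:
> 1. If an epoch starts, recompute $\hat P,\hat q,\hat u$ (Section 4.1).
> 2. Find a forecast $f^t$ and a distribution $\mu^t$ satisfying (4) and (5).
> 3. Draw $\pi^t\sim\mu^t$, run it, and update the test weights by (1).
> 4. If a block $I$ ends, compute $\hat\pi_I$ by (2) and update the model weights by (3).

### 4.1 Transition Estimates

A *row* is a triple $j=(n,s,a)$, with transition law $P_j$. Let $C_j$ count its past visits, and let $C_j(s')$ count those followed by $s'$. At the start of an epoch, freeze
$$m_j=C_j+1,\qquad \hat P_j(s')=\frac{C_j(s')+1/S}{m_j}.$$
The epoch ends after the first episode that makes $C_j+1\ge2m_j$ for some $j$. There are at most $2d\iota$ epochs, and hence at most $T^{1/4}+2d\iota$ blocks.

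For a trajectory, let $j(h,n)=(n,x_{h,n},a_{h,n})$ and
$$U=\min\Big\{\frac1\omega,\ \sum_{h,n}\frac1{m_{j(h,n)}}\Big\}.$$
Let $u(\mu)$ and $\hat u(\mu)$ be the means of $U$ when $\mu\in\mathcal M$ is run under $P$ and under $\hat P$. Put $\hat q=q^{\hat P}$ and $\rho=5H\sqrt{\omega\hat u}$. These quantities always refer to the epoch of the episode or block under discussion.

Let $\mathsf h^2(\mu)=\sum_\tau\big(\sqrt{p(\tau)}-\sqrt{\hat p(\tau)}\big)^2$, where $p,\hat p$ are the two trajectory laws.

**Lemma 4.1.** There is an event $\mathcal E_1$ of probability at least $1-\epsilon/4$ on which $\sum_t\hat u(\mu^t)\le32d\iota$ and, in every epoch, for every $\mu$ and $i$,
$$u\le4\hat u,\qquad \mathsf h^2\le6\omega\hat u,\qquad \big|\sqrt{\hat q_i}-\sqrt{q_i}\big|\le\sqrt{6H\omega\hat u},\qquad|\hat q_i-q_i|\le\rho .$$

### 4.2 Adversarial Reward Forecasts

Define
$$\gamma_\mu=\gamma+\Lambda\hat u(\mu),\qquad \beta_i(\mu)=\frac{\gamma_\mu}{\hat q_i(\mu)+\gamma_\mu}\in(0,1],\qquad\beta^t=\beta(\mu^t).$$
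The forecast $f^t\in[0,1]^d$ must pass finitely many *tests*. A test $k$ is a sequence of continuous maps $\alpha_k^t:\mathcal M\to\mathbb R^d$. There are three groups.

- The *reward test* has $\alpha^t=-\mathbf 1/(2BH\sqrt T)$.
- For each interval $I$, coordinate $i$ and sign, the *basic test* has
$$\alpha^t(\mu)=\pm\mathbb 1\{t\in I\}\,\frac{\gamma}{2H(\hat q_i(\mu)+\gamma_\mu)}\,e_i .$$
- For each basic test and each $P'\in\mathcal G$, the *correction test* is that basic test multiplied by
$$\vartheta_i^{P'}(\mu)=\mathrm{clip}_1\bigg(D\Big(\frac{\hat q_i(\mu)+\gamma_\mu}{q_i^{P'}(\mu)+\gamma_\mu}-1\Big)\bigg).$$

The correction tests remove the bias caused by using $\hat q$ as an importance weight. Each group starts with total weight $1/3$, spread uniformly over its tests. After episode $t$, set
$$z_k^t=\sum_i\alpha^t_{k,i}(\mu^t)\,c_i^t\,(r_i^t-f_i^t),\qquad w_k^{t+1}=w_k^t(1+z_k^t).\tag{1}$$
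This update uses only observed rewards, and $|z_k^t|\le1/2$.

### 4.3 Planning Model

The algorithm keeps a distribution $p$ on $\mathcal G$, initially uniform. For $\pi\in\Pi$, define
$$\tilde q^{P'}(\pi)=\hat q(\pi)+\mathrm{clip}_{\rho(\pi)}\big(q^{P'}(\pi)-\hat q(\pi)\big),\qquad\bar q=\sum_{P'\in\mathcal G}p(P')\,\tilde q^{P'},$$
and extend both linearly to $\mathcal M$. Let $g^t=f^t+11\beta^t\in[0,12]^d$. At the end of block $I$, compute the hindsight policy
$$\hat\pi_I\in\arg\max_{\pi\in\Pi}\ \langle\hat q(\pi),f^I+9\beta^I\rangle+\lambda|I|\hat u(\pi).\tag{2}$$
Then multiply each $p(P')$ by $e^{-\eta\ell_I(P')}$ and renormalize, where
$$\ell_I(P')=\sum_{t\in I}\big\langle\tilde q^{P'}(\mu^t)-\tilde q^{P'}(\hat\pi_I),g^t\big\rangle.\tag{3}$$
A model thus loses weight when it rates the DM's play highly relative to $\hat\pi_I$. Neither $p$ nor the test weights are ever reset.

### 4.4 Policy for ARMAB

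In episode $t$, choose $(f^t,\mu^t)$ so that
$$f^t\in\arg\max_{f\in[0,1]^d}\Big\langle f,\sum_kw_k^t\alpha_k^t(\mu^t)\Big\rangle,\tag{4}$$
$$\mu^t\in\arg\max_{\mu\in\mathcal M}\ \big\langle\bar q(\mu),f^t+11\beta(\mu^t)\big\rangle+5\lambda\hat u(\mu).\tag{5}$$
Each objective is linear in the maximized variable and jointly continuous. Kakutani's theorem therefore provides a solution. Every policy in $\Pi$ obeys the budget at every step, so no rounding is needed.

## 5 Analysis

### 5.1 Main Results

**Theorem 5.1.** With probability at least $1-\epsilon$, DF-ARMAB satisfies
$$\Delta(T)\le C\,H\sqrt{\kappa BNST\,\iota^3}+C(NSH\iota)^C .$$
If $r^t$ may depend on episodes $1,\dots,t-1$, the same holds with $S$ in place of $\kappa$, in both $\lambda$ and the bound. If $P$ is known, the algorithm with $\hat P=P$ and $\hat u\equiv0$ satisfies the bound with $1$ in place of $\kappa$.

**Theorem 5.2.** Let $N\ge8B$, $S,H\ge4$ and $T\ge B^2\kappa NS$. For every algorithm there is an instance with
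$$\mathbb E\,\Delta(T)\ge c\,H\sqrt{\Big(B+\frac{\kappa}{\ln^6(NS)}\Big)NST}.$$
The bound $cH\sqrt{BNST}$ holds even when $P$ is known.

**Proposition 5.3.** Unless NP = RP, no algorithm with running time polynomial in $N,S,H,T$ has $\mathbb E\,\Delta(T)\le C(NSH)^CT^{1-c}$ on all instances.

Under the conditions of Theorem 5.2, and for $T$ above a polynomial threshold, the minimax regret is therefore:

- $\tilde\Theta(H\sqrt{BNST})$ if $S$ or $H$ is polylogarithmic, or if $P$ is known;
- $\tilde\Theta\big(H\sqrt{\min\{S,H,N\}\,NST}\big)$ if $P$ is unknown and $B$ is polylogarithmic.

For fixed $S$, our leading term is smaller than the bound in Theorem 5.1 of Xiong and Li (2024) by a factor of order at least $\sqrt{N/B}$, up to logarithms.

For general $S$, their bound is unattainable. Take $N=8$, $B=1$, $S=H$, $T=H^3$ and failure probability $O(1/T)$. Their bound gives expected regret $\tilde O(H\sqrt T)$, while Theorem 5.2 gives $\Omega(H^{3/2}\sqrt T)$. One gap in their proof is the assertion that their count-based reward estimator is unbiased. For $H=1$, its mean is the reward times the visit probability.

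### 5.2 Proof Sketch

We reduce Theorem 5.1 to three lemmas, which are proved in full in Appendix B. Since $\Delta(T)\le BHT$, we may assume that $T$ exceeds any fixed $\mathrm{poly}$. The same is then true of $\lambda$.

**Regret decomposition.** Put $o^t=f^t+8\beta^t$. For a block $I$, put
$$\Phi_I=\langle q(\hat\pi_I),g^I\rangle+4\lambda|I|\hat u(\hat\pi_I).$$
With $\sum_I$ ranging over blocks, $\Delta(T)$ is the sum of
$$\begin{aligned}
\mathrm{Term}_0&=\textstyle\sum_t\langle q(\mu^t)-q(\pi^t),r^t\rangle,\\
\mathrm{Term}_1&=\textstyle\mathrm{OPT}(r^{[T]})-\sum_I\mathrm{OPT}(o^I)+\sum_t\langle q(\mu^t),g^t-r^t\rangle,\\
\mathrm{Term}_2&=\textstyle\sum_I\big(\mathrm{OPT}(o^I)-\Phi_I\big),\\
\mathrm{Term}_3&=\textstyle\sum_I\Phi_I-\sum_t\langle q(\mu^t),g^t\rangle.
\end{aligned}$$
By Azuma's inequality, $\mathrm{Term}_0\le BH\sqrt{2T\iota}$ with probability at least $1-\epsilon/4$. The events $\mathcal E_2,\mathcal E_3$ below are defined in Appendix B. Each has probability at least $1-\epsilon/4$.

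**Bounding $\mathrm{Term}_1$.** This is the cost of replacing rewards by optimistic forecasts.

**Lemma 5.4.** On $\mathcal E_1\cap\mathcal E_2$, $\ \mathrm{Term}_1\le CH\iota\sqrt{BdT}+\mathrm{poly}$.

**Bounding $\mathrm{Term}_2$.** This is the cost of estimating the kernels. A single forecast may be correlated with $\hat P-P$. The sum over a block, however, is close to the nonrandom vector $r^I$, to which concentration applies.

**Lemma 5.5.** On $\mathcal E_1\cap\mathcal E_2\cap\mathcal E_3$, $\ \mathrm{Term}_2\le C\kappa BH^2\iota^2T/\lambda+\mathrm{poly}\cdot T^{1/4}$.

**Bounding $\mathrm{Term}_3$.** This is the cost of not knowing $\hat\pi_I$ in advance.

**Lemma 5.6.** On $\mathcal E_1$, $\ \mathrm{Term}_3\le C\lambda d\iota+\mathrm{poly}\cdot T^{1/4}$.

*Proof of Theorem 5.1.* Add the four bounds, substitute $\lambda$, and use $B\le d$ and $\mathrm{poly}\cdot T^{1/4}\le\sqrt T+\mathrm{poly}$.

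The assumption that rewards are fixed in advance is used only in the cases $\kappa=N$ and $\kappa=H$ of Lemma B.3. This gives the second claim.

If $\hat P=P$ and $\hat u\equiv0$, then $\bar q=q$, and the proof of Lemma 5.4 still applies. By (5),
$$\sum_{t\in I}\langle q(\mu^t),g^t\rangle\ge\mathrm{OPT}(g^I)\ge\mathrm{OPT}(o^I).$$
So $\mathrm{Term}_2+\mathrm{Term}_3\le0$, which gives the third claim. ∎

## Appendix A. Details and Proofs in Section 4

### A.1 Preliminary Inequalities

Give each row an independent stream of i.i.d. next states, consumed one per visit. Let $\delta_j=\hat P_j-P_j$ be computed from the first $m-1$ entries. Fix $v:\mathcal S\to[0,b]$ with variance $\sigma^2$ under $P_j$, and fix $z\ge1$. The pseudo-count contributes at most $b/m$, so Bernstein's inequality gives
$$\Pr\big(|\delta_jv|>\sigma\sqrt{2z/m}+2bz/m\big)\le2e^{-z}.\tag{6}$$

For a fixed policy and epoch, let $E$ and $\hat E$ denote expectations over a fresh trajectory under $P$ and $\hat P$. Cauchy–Schwarz and the triangle inequality in $\ell_2$ give
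$$|\hat EX-EX|\le\mathsf h\sqrt{2EX^2+2\hat EX^2},\qquad \big|\sqrt{\hat EX}-\sqrt{EX}\big|\le\mathsf h\sqrt b\quad\text{if }0\le X\le b.\tag{7}$$

Choose $P^\circ\in\mathcal G$ within $T^{-2}$ of $P$ entrywise, and write $q^\circ=q^{P^\circ}$. Coupling the $NH$ transitions gives, for every $\mu$,
$$\|q^\circ(\mu)-q(\mu)\|_\infty\le NSH^2/T^2\le1/T.\tag{8}$$

### A.2 Proof of Lemma 4.1

By (6), with probability at least $1-\epsilon/8$, for all $j,s'$ and $m\le TH+1$,
$$|\delta_j(s')|\le\sqrt{2P_j(s')\iota/m}+2\iota/m.\tag{9}$$
This implies $P_j(s')\le2\hat P_j(s')+6\iota/m$, and hence $\delta_j(s')^2\le8\hat P_j(s')\iota/m+32\iota^2/m^2$. Since $\hat P_j(s')\ge1/(Sm)$,
$$\max\big\{\mathrm{KL}(P_j\|\hat P_j),\|\delta_j\|_1^2\big\}\le\sum_{s'}\frac{\delta_j(s')^2}{\hat P_j(s')}\le\frac{\omega}{4m}.\tag{10}$$

Fix an epoch and $\pi\in\Pi$. Let $\zeta$ be the first $h$ with $\sum_{h'\le h}\sum_n1/m_{j(h',n)}>1/\omega$, or $H+1$ if there is none. Stop the trajectory at $x_\zeta$. By the chain rule and (10), the stopped laws have KL divergence at most $\omega u/4$. Their squared Hellinger distance obeys the same bound.

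The variable $U\le1/\omega$ is a function of the stopped trajectory. So (7), applied to the stopped laws, gives $|\sqrt{\hat u}-\sqrt u|\le\sqrt u/2$. That is, $u/4\le\hat u\le9u/4$.

The event $\{\zeta\le H\}$ has probability at most $\omega u$ under $P$ and at most $\omega\hat u$ under $\hat P$. Therefore
$$\mathsf h^2\le\omega u/4+\omega u+\omega\hat u\le6\omega\hat u.$$
These bounds extend to $\mathcal M$ by linearity and joint convexity. The bounds on $q_i$ follow from (7) and $c_i\le H$.

Let $U_t$ be the realized value of $U$ in episode $t$, and let $m_j^t$ be $C_j+1$ at the start of that episode. Then $m_j^t<2m_j$. Since $\min\{1,2y\}\le3\ln(1+y)$,
$$\sum_tU_t\le3\sum_{t,j}\ln(m_j^{t+1}/m_j^t)\le6d\iota.$$
The running products of $\exp(u(\mu^t)/2-U_t)$ form a supermartingale, because $U_t\in[0,1]$. Thus $\sum_tu(\mu^t)\le14d\iota$ with probability at least $1-e^{-\iota}$. Let $\mathcal E_1$ be the intersection of this event with (9), and use $\hat u\le9u/4$. ∎

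## Appendix B. Proofs in Section 5

### B.1 Proof of Lemma 5.4

**Lemma B.1.** Let $\Xi=8H\iota/\gamma$. There is an event $\mathcal E_2$ of probability at least $1-\epsilon/4$ such that, on $\mathcal E_1\cap\mathcal E_2$, for every interval $I$ and coordinate $i$,
$$|r_i^I-f_i^I|\le8\beta_i^I+\Xi,\qquad\sum_t\langle q(\mu^t),f^t-r^t\rangle\le4BH\iota\sqrt T .$$

*Proof.* Let $A=\sum_kw_k^t\alpha_k^t(\mu^t)$. By (4), $A_i(r_i^t-f_i^t)\le0$ for each $i$. The total test weight therefore never increases, and $\sum_t\ln(1+z_k^t)\le\ln(1/w_k^1)$ for every $k$.

Let $\mathbb E_t$ condition on the past and on $r^t$, before $\pi^t$ is drawn. For $|z|\le1/2$ we have $(1+z)^{-1}\le1-z+2z^2$. So the running products of
$$\exp\big(\mathbb E_tz_k^t-2\mathbb E_t(z_k^t)^2\big)\big/(1+z_k^t)$$
form a supermartingale. Apply Markov's inequality at level $e^{\iota}/w_k^1$ and sum over $k$. On an event $\mathcal E_2$ of probability at least $1-e^{-\iota}$, every test satisfies
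$$\sum_t\mathbb E_tz_k^t\le2\sum_t\mathbb E_t(z_k^t)^2+2\ln(1/w_k^1)+\iota.\tag{11}$$
For the reward test, $(z^t)^2\le1/(4T)$, so the right side is at most $2\iota$. This gives the second claim.

Fix $i$. Abbreviate the values of $q_i,\hat q_i,q_i^\circ,\gamma_\mu,\vartheta_i^{P^\circ}$ at $\mu^t$ by $q_t,\hat q_t,q_t^\circ,\gamma_t,\vartheta_t$. By Lemma 4.1, (8) and the choice of $\Lambda$, the square roots of $q_t,\hat q_t,q_t^\circ$ are pairwise within $\sqrt{\gamma_t}/(3D)$. Consequently,
$$|\hat q_t-q_t^\circ|\le\frac{q_t^\circ+\gamma_t}{2D},\qquad q_t\le2(\hat q_t+\gamma_t).\tag{12}$$
In particular, the clipping in $\vartheta_t$ is inactive.

Since $\mathbb E_t(c_i^t)^2\le Hq_t$, basic and correction tests on coordinate $i$ have $\mathbb E_t(z^t)^2\le\gamma\beta_i^t/(2H)$. Applying (11) with both signs gives
$$\Big|\sum_{t\in I}\frac{q_t(r_i^t-f_i^t)}{\hat q_t+\gamma_t}\Big|\le2\beta_i^I+\frac{6H\iota}\gamma,\qquad\Big|\sum_{t\in I}\frac{\vartheta_tq_t(r_i^t-f_i^t)}{\hat q_t+\gamma_t}\Big|\le2\beta_i^I+\frac{2H(3\iota+2D)}\gamma.$$
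Add the first sum to $1/D$ times the second. Since $1+\vartheta_t/D=(\hat q_t+\gamma_t)/(q_t^\circ+\gamma_t)$,
$$\Big|\sum_{t\in I}\frac{q_t}{q_t^\circ+\gamma_t}(r_i^t-f_i^t)\Big|\le4\beta_i^I+\Xi .$$
Finally, (8) and (12) give $|1-q_t/(q_t^\circ+\gamma_t)|\le2\gamma_t/(q_t^\circ+\gamma_t)\le4\beta_i^t$. This proves the first claim. ∎

We now prove Lemma 5.4. Lemma B.1 gives $r^{[T]}\le o^{[T]}+\Xi\mathbf 1$. Since $\mathrm{OPT}$ is monotone and subadditive,
$$\mathrm{OPT}(r^{[T]})\le\sum_I\mathrm{OPT}(o^I)+BH\Xi.$$
By (12), $\langle q(\mu^t),\beta^t\rangle\le2d\gamma_t$. Hence
$$\mathrm{Term}_1\le BH\Xi+4BH\iota\sqrt T+22d(\gamma T+32\Lambda d\iota).$$
Substituting $\gamma$ completes the proof. ∎

### B.2 Proof of Lemma 5.5

Fix $r\in[0,1]^d$. Let $V_h\in[0,BH]$ be the optimal value functions of the joint MDP $(P,r)$, with $V_{H+1}=0$. Write $r(x,a)$ for the reward of one step. Along a trajectory, define
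$$\phi_h=V_h(x_h)-r(x_h,a_h)-PV_{h+1}(x_h,a_h)\ge0,\qquad\Gamma=\sum_h\phi_h\le BH^2 .$$
Telescoping gives
$$\sum_hr(x_h,a_h)=V_1(x_1)-\Gamma+\sum_h\big(V_{h+1}(x_{h+1})-PV_{h+1}(x_h,a_h)\big).\tag{13}$$
Thus $E\Gamma=\mathrm{gap}_r(\pi)$ under any policy $\pi$.

Let $v_{h,n}(s')$ be the mean of $V_{h+1}$ when arm $n$ is placed in $s'$ and the other arms move from $(x_h,a_h)$ under $P$. Let $\sigma_{h,n}^2$ be the variance of $v_{h,n}$ under $P_{j(h,n)}$, and put $W_n=\sum_h\sigma_{h,n}^2$.

**Lemma B.2.** For every $\pi$,
$$\sum_nEW_n\le BH^2+2NH\,\mathrm{gap}_r(\pi),\qquad E\exp\Big(\frac{W_n-4H\Gamma}{2H^2}\Big)\le2\quad\text{for each }n.$$

*Proof.* Let $V_h^{-n}$ be the optimal value when the rewards of arm $n$ are set to zero. By backward induction, it does not depend on the state of arm $n$. Also $0\le V_h-V_h^{-n}\le H-h+1$. Define
$$Y_h=V_h(x_h)-V_h^{-n}(x_h)+(\text{reward from arm }n\text{ before step }h)\in[0,H].$$
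Let $E_h$ condition on the trajectory through $(x_h,a_h)$. The Bellman inequality for $V^{-n}$ gives $E_hY_{h+1}\ge Y_h-\phi_h$.

The arms move independently, so $E_h[Y_{h+1}\mid x_{h+1,n}]$ equals $v_{h,n}(x_{h+1,n})$ plus a constant. The conditional variance of $Y_{h+1}$ is therefore at least $\sigma_{h,n}^2$. Together with $(E_hY_{h+1})^2\ge Y_h^2+2Y_h(E_hY_{h+1}-Y_h)$, this gives
$$E_hY_{h+1}^2\ge Y_h^2+\sigma_{h,n}^2-2H\phi_h.\tag{14}$$
Summing over $h$ yields $EW_n\le H\,EY_{H+1}+2H\,E\Gamma$. Here $Y_{H+1}$ is the total reward from arm $n$, and these totals sum to at most $BH$. This proves the first claim.

Let $y_h=2-Y_h^2/H^2\in[1,2]$. By (14),
$$E_hy_{h+1}\le y_h\exp\Big(-\frac{\sigma_{h,n}^2}{2H^2}+\frac{2\phi_h}H\Big).$$
Iterating, with $y_1\le2$ and $y_{H+1}\ge1$, proves the second claim. ∎

**Lemma B.3.** Let $\mathcal V=\kappa BH^2\iota^2$. There is an event $\mathcal E_3$ of probability at least $1-\epsilon/4$ such that, on $\mathcal E_1\cap\mathcal E_3$, for every epoch, interval $I$ and $\pi\in\Pi$,
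$$|\langle\hat q(\pi)-q(\pi),r^I\rangle|\le\frac{\lambda|I|}3\hat u(\pi)+\frac{C|I|\mathcal V}\lambda+\frac{\mathrm{poly}}\lambda\,\mathrm{gap}_{r^I}(\pi).$$

*Proof.* Take $r=r^I/|I|$ and write $\mathrm{gap}=\mathrm{gap}_r(\pi)$. By AM–GM and $\lambda\ge\mathrm{poly}$, it suffices to show
$$|\langle\hat q-q,r\rangle|\le\sqrt{(C\mathcal V+\mathrm{poly}\cdot\mathrm{gap})\,\hat u}+\mathrm{poly}\cdot\hat u.\tag{15}$$

*Step 1: linearization.* By (13),
$$\langle\hat q-q,r\rangle=(E-\hat E)\Gamma+\hat E\sum_h(\hat P-P)V_{h+1}(x_h,a_h).$$
By (7) and Lemma 4.1, $|(E-\hat E)\Gamma|\le\sqrt{\mathrm{poly}\cdot\mathrm{gap}\cdot\hat u}+\mathrm{poly}\cdot\hat u$. With $\zeta$ as in Appendix A.2, the steps $h\ge\zeta$ contribute at most $BH^2\omega\hat u$ in absolute value.

Put $\xi_{h,n}=\delta_{j(h,n)}v_{h,n}$ and $X=\sum_{h<\zeta}\sum_n\xi_{h,n}$. Telescoping the product kernel over the arms gives
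$$\Big|(\hat P-P)V_{h+1}(x_h,a_h)-\sum_n\xi_{h,n}\Big|\le BH\Big(\sum_n\|\delta_{j(h,n)}\|_1\Big)^2.$$
By (10), these errors sum over $h<\zeta$ to at most $BHN\omega U$.

Also by (10), $X^2\le\mathrm{poly}\cdot U$. So (7) gives $|\hat EX-EX|\le\mathrm{poly}\cdot\hat u$. It remains to bound $E|X|$.

*Step 2: normalized errors.* For a trajectory $\tau$, let $Z_n(\tau)$ be the least $z\ge\iota$ such that
$$|\delta_{j(h,n)}v_{h,n}|\le\sigma_{h,n}\sqrt{2z/m}+2BHz/m$$
for all $h$ and all $m\le TH+1$, with $\delta$ computed from the first $m-1$ stream entries. For fixed $\tau$ and $r$, the variable $Z_n(\tau)$ depends only on the streams of arm $n$.

Center $v_{h,n}$, sum (9) against it, and apply Cauchy–Schwarz. This shows that $Z_n\le S\iota$ on $\mathcal E_1$, simultaneously for all $\tau$ and all $r$. Since $\sum_{h<\zeta}\sum_n1/m_{j(h,n)}\le U$, another use of Cauchy–Schwarz gives
$$E|X|\le\sqrt{2u\,E\textstyle\sum_nZ_nW_n}+2BHS\iota\,u.$$
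Hence (15) follows from
$$E\sum_nZ_nW_n\le C\mathcal V+\mathrm{poly}\cdot\mathrm{gap}.\tag{16}$$

*Step 3: proof of (16).* If $\kappa=S$, combine $Z_n\le S\iota$ with Lemma B.2. No further event is needed.

If $\kappa=N$, apply (6) with $z=\iota+N\ln(2S)$, and take a union bound over $(I,h,x_h,a_h,n,m)$. With probability at least $1-4NT^3H^2e^{-\iota}$, all $Z_n$ are at most $2N\iota$. Lemma B.2 again gives (16).

Suppose $\kappa=H$. For fixed $\tau$ and $I$, the variables $Z_n(\tau)$ are independent. By (6), $\Pr(Z_n>\iota+y)\le e^{-y}/N$ for $y\ge0$. Thus the mean of
$$F(\tau)=\exp\Big(\tfrac12\sum_n(Z_n(\tau)-\iota)\Big)$$
over the streams is at most $(1+1/N)^N\le e$.

Let $\nu$ be the trajectory law under $P$ with actions drawn uniformly from $\mathcal A_B$. By Markov's inequality, with probability at least $1-T^2e^{1-\iota}$ we have $\sum_\tau\nu(\tau)F(\tau)\le e^\iota$ for all $I$. The trajectory law of every $\pi$ is at most $|\mathcal A_B|^H\nu\le(N+1)^{BH}\nu$. Jensen's inequality gives, for all $\pi$ at once,
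$$E\sum_n(Z_n-\iota)\le2\iota+2BH\ln(N+1)\le4BH\iota.$$

Write $W_n\le2H^2\iota+4H\Gamma+R_n$, where $R_n=(W_n-4H\Gamma-2H^2\iota)_+$. Lemma B.2 and $y_+\le e^y$ give $ER_n\le4H^2e^{-\iota}$. Therefore
$$E\sum_nZ_nW_n\le\iota\sum_nEW_n+8BH^3\iota^2+NS\iota\,\big(4H\,\mathrm{gap}+4H^2e^{-\iota}\big).$$
The first part of Lemma B.2 now gives (16). ∎

We now prove Lemma 5.5. Fix a block $I$, and write
$$G=o^I+\beta^I=f^I+9\beta^I,\qquad b(\pi)=\langle q(\pi),\beta^I\rangle.$$
By Lemma B.1, $-\Xi\le o_i^I-r_i^I\le16\beta_i^I+\Xi$. It follows that
$$\mathrm{gap}_{r^I}(\pi)\le\mathrm{gap}_{o^I}(\pi)+16b(\pi)+2BH\Xi.\tag{17}$$
Since also $|f_i^I-r_i^I|\le|I|$, we have $|G_i-r_i^I|\le17\beta_i^I+\sqrt{\Xi|I|}$.

Lemma 4.1 and AM–GM give $|\hat q_i-q_i|\le\lambda\hat u/(51d)+(\mathrm{poly}/\lambda)q_i$. Using $\beta_i^I\le|I|$,
$$17\sum_i|\hat q_i-q_i|\beta_i^I\le\frac{\lambda|I|}3\hat u+\frac{\mathrm{poly}}\lambda b(\pi).$$
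They also give
$$\|\hat q-q\|_1\sqrt{\Xi|I|}\le d\rho\sqrt{\Xi|I|}\le\frac{\lambda|I|}3\hat u+\mathrm{poly}\cdot\frac\Xi\lambda.$$
Note that $\Xi/\lambda\le8d$. Combine these two bounds with Lemma B.3, (17) and $\lambda\ge\mathrm{poly}$. For every $\pi$,
$$|\langle\hat q(\pi)-q(\pi),G\rangle|\le\lambda|I|\hat u(\pi)+\tfrac12\big(\mathrm{gap}_{o^I}(\pi)+b(\pi)\big)+\varepsilon_I,\tag{18}$$
where $\varepsilon_I=C|I|\mathcal V/\lambda+\mathrm{poly}$.

We have $\langle q(\pi),G\rangle=\mathrm{OPT}(o^I)-\mathrm{gap}_{o^I}(\pi)+b(\pi)$. Applying (18) to an optimal policy for $o^I$ shows that the maximum in (2) is at least $\mathrm{OPT}(o^I)-\varepsilon_I$. Applying it to $\hat\pi_I$ shows that the same maximum is at most
$$\mathrm{OPT}(o^I)-\tfrac12\mathrm{gap}_{o^I}(\hat\pi_I)+\tfrac32b(\hat\pi_I)+2\lambda|I|\hat u(\hat\pi_I)+\varepsilon_I.$$
Thus
$$\mathrm{gap}_{o^I}(\hat\pi_I)\le3b(\hat\pi_I)+4\lambda|I|\hat u(\hat\pi_I)+4\varepsilon_I.$$
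Since $g^I=o^I+3\beta^I$, this says $\mathrm{OPT}(o^I)-\Phi_I\le4\varepsilon_I$. Sum over the at most $T^{1/4}+2d\iota$ blocks. ∎

### B.3 Proof of Lemma 5.6

Write $K_I=\sum_{t\in I}\hat u(\mu^t)$ and $K_I'=|I|\hat u(\hat\pi_I)$. By the clipping and Jensen's inequality, the losses $\ell_I(P')$, $P'\in\mathcal G$, lie in an interval of half-length
$$b_I=12d\sum_{t\in I}\big(\rho(\mu^t)+\rho(\hat\pi_I)\big).$$
Cauchy–Schwarz gives $b_I^2\le7200d^2H^2\omega L(K_I+K_I')$.

Let $p_I$ be the model weights during block $I$. The exponential-weights inequality, in the form obtained from Hoeffding's lemma, holds for every loss sequence. It gives
$$\sum_I\big(\langle p_I,\ell_I\rangle-\ell_I(P^\circ)\big)\le\frac D\eta+\frac\eta2\sum_Ib_I^2\le\frac D\eta+\lambda\sum_I(K_I+K_I').$$
Comparing $\mu^t$ with $\hat\pi_I$ in (5) gives $\langle p_I,\ell_I\rangle\ge5\lambda(K_I'-K_I)$. Therefore
$$\sum_I\big(4\lambda K_I'-\ell_I(P^\circ)\big)\le D/\eta+6\lambda\sum_IK_I.$$
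On $\mathcal E_1$, the vector $q(\pi)$ lies in the clipping box around $\hat q(\pi)$. By (8), $\|\tilde q^{P^\circ}-q\|_\infty\le1/T$. So the left side differs from $\mathrm{Term}_3$ by at most $24d$. Finally, $\sum_IK_I\le32d\iota$ and $D/\eta\le\mathrm{poly}\cdot T^{1/4}$. ∎

### B.4 Proof of Theorem 5.2

We prove the two terms separately, and notation is local to each part. A *dead* arm is in an absorbing state with zero reward. In each part we bound the regret under a random instance, which yields a fixed instance by averaging.

Xiong and Li assume unichain arms. To meet this assumption, mix every row with an arbitrarily small probability of returning to the initial state. This changes the expected regret by an arbitrarily small amount.

#### Part 1: the bound $cH\sqrt{BNST}$ with known kernels

Set
$$k=\Big\lfloor\frac{S-2}2\Big\rfloor\ge\frac S5,\qquad p=\frac B{2N},\qquad a=\frac1{16}\sqrt{\frac{Nk}{2BT}}\le\frac14 .$$
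At step 1, each arm moves to a uniformly random context $y\in[k]$. At step 2, it moves to an absorbing copy of $y$ if active, and dies otherwise.

For each pair $i=(n,y)$, draw $\theta_i\sim\mathrm{Ber}(p)$ independently. In each episode, the reward of the absorbing state $i$ is an independent $\mathrm{Ber}(1/2+a\theta_i)$ variable. All other rewards are zero.

In one episode, the number $X$ of arms whose context has $\theta_i=1$ is $\mathrm{Bin}(N,p)$. Since $\min\{B,X\}\ge X-X^2/(4B)$, we have $\mathbb E\min\{B,X\}\ge5B/16$. The policy that keeps $B$ arms and prefers these arms earns at least $(H-2)T(B/2+5aB/16)$ in expectation.

Let $O_i$ count the episodes in which arm $n$ has context $y$, and let $T_i\le O_i$ count those in which it is activated at step 2. Let $\mathbb E_{i,b}$ condition on $\theta_i=b$. The DM earns at most
$$(H-2)\Big(BT/2+ap\sum_i\mathbb E_{i,1}T_i\Big).$$

Condition on all contexts. Since $\mathrm{KL}(\mathrm{Ber}(\frac12)\|\mathrm{Ber}(\frac12+a))\le4a^2$, the chain rule and Pinsker's inequality give
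$$\mathbb E_{i,1}T_i\le\mathbb E_{i,0}T_i+aO_i\sqrt{2\mathbb E_{i,0}T_i}.$$
Also $\sum_i\mathbb E_{i,0}T_i\le BT/(1-p)\le2BT$. Apply Cauchy–Schwarz and average over the contexts, using $\mathbb E\sum_iO_i^2\le2NT^2/k$:
$$\sum_i\mathbb E_{i,1}T_i\le2BT+2aT\sqrt{2NBT/k}\le3NT/8.$$
The expected regret is therefore at least $(H-2)aBT/8\ge cH\sqrt{BNST}$.

#### Part 2: the term involving $\kappa$

By Part 1, we may assume $\kappa\ge C_0\ln^6(NS)$ for a large constant $C_0$. Let $k$ and $J_0$ be the largest powers of two not exceeding $\kappa/(64\log_2\kappa)$ and $S/8$, respectively. There are $2k$ *types* $(m,\pm)$, $m\in[k]$. Label them by distinct binary strings of length $\ell=\log_2(2k)$.

**Construction.** There are $B-1$ *blockers* and one *helper* of each type. The remaining arms, at least $N/2$ of them, are *probes*. An arm dies if it is passive at a step where it is *required*. Blockers are required throughout the following set-up phase.

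1. At step 1, every probe is required.
2. At step $1+m$, for $m\in[k]$, helpers $(m,+)$ and $(m,-)$ are required.
3. For $\log_2J_0$ steps, each live probe descends a binary tree according to its actions. Index the (probe, leaf) pairs by $j\in[J]$, where $NS/32\le J\le NS$.
4. In one step, a probe at leaf $j$ draws type $(m,\pm)$ with probability $(1\pm\theta_{j,m})/(2k)$, under either action. Call this a *sample of $j$*.
5. There follow $\ell$ pairs of steps. In pair $l$, a probe is required at the first step if bit $l$ of its type is $0$, and at the second step otherwise. Helpers follow the opposite rule.

Add one set-up step if needed, so that the number $H'$ of remaining steps is even. During those steps, a live active blocker pays $1$. A live active probe pays $1/4$ at odd steps, and a live active helper pays $1/4$ at even steps. All other rewards are zero, and the rewards are the same in every episode.

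The set-up lasts at most $\kappa/2$ steps, so $H'\ge H/2$. Each arm stores the set-up clock, and afterwards the parity, in its state. A probe needs at most $k+2+2J_0+2k(2\ell+3)\le S$ states. The other arms need at most $\kappa/2+3\le S$.

**Values.** If $z\ge1$ blockers die, each payoff step yields at most $B-1-z+(z+1)/4\le B-3/2$.

If none dies, only one slot is free during set-up. Then at most one probe survives stage 1, and at most one helper of each pair survives stage 2. A probe and a helper can both survive stage 5 only if their types agree. The return is thus at most
$$H'\big(B-\tfrac78+\tfrac18\mathbb 1\{\text{the sampled type has a live helper}\}\big).$$

Put $A_j=\frac1k\sum_m|\theta_{j,m}|$. With at most one live helper per pair, a sample of $j$ matches with probability at most $(1+A_j)/2$. Choosing helpers by the signs of $\theta_{j,m}$ attains this probability and the displayed return. The optimal value is therefore
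$$H'\big(B-\tfrac{13}{16}+\tfrac1{16}\max_jA_j\big).$$

Call an episode *irregular* if some blocker is dead by the end of stage 4. Condition on $\theta$ and on the history through the action of stage 4. The conditional regret of the episode is as follows.

- An irregular episode has regret at least $H'/2$ and yields at most $B$ samples.
- A regular episode with no sample has regret at least $H'/16$.
- Any other episode yields exactly one sample, of some $j$, and has regret at least $H'(\max_{j'}A_{j'}-A_j)/16$.

**Two priors.** Let $n=\lceil16T/J\rceil\le T/2$ and $a=\sqrt{k/(4n)}\le1/(8B)$. Let $M$ be the least even integer with $2^M\ge16k$. For $X\sim\mathrm{Bin}(M,1/2)$, consider the two laws of $a(2X/M-1)$ conditioned on the parity of $X$.

The $M$-th finite difference annihilates polynomials of degree less than $M$, so these laws share all moments of order less than $M$. The second difference of $|x-M/2|$ is a point mass of size $2$, so
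$$\Big|\sum_x(-1)^x\binom Mx|x-M/2|\Big|=2\binom{M-2}{M/2-1}\ge\frac{2^{M-1}}M.$$
We can therefore name the two laws $\nu_0,\nu_1$ so that
$$\mathbb E_{\nu_1}|\theta|-\mathbb E_{\nu_0}|\theta|\ge\delta_0:=2a/M^2.$$
Under $\mathbb P_0$, all $\theta_{j,m}$ are i.i.d. from $\nu_0$. Under $\mathbb P_j$, the coordinates of leaf $j$ are drawn from $\nu_1$ instead.

**Indistinguishability.** Consider the first $n$ entries of the sample stream of $j$. Their pair indices $m$ are i.i.d. uniform under both priors. Given these indices, the signs in different pairs are independent.

Suppose pair $m$ occurs $n_m$ times. Its signs $y_1,\dots,y_{n_m}$ have density $\mathbb E\prod_l(1+\theta y_l)$ with respect to the uniform law. By Parseval's identity, the squared $L^2$ distance between the two densities is at most $4\sum_{l\ge M}\binom{n_m}la^{2l}$.

Since $\mathbb E\binom{n_m}l\le(n/k)^l$, this has mean at most $4\sum_{l\ge M}4^{-l}\le6\cdot4^{-M}$. Summing over the pairs, the two laws of the $n$ entries are within total variation distance $2k\,2^{-M}\le1/8$.

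**Conclusion.** Let $F_j$ be the event that fewer than $n$ of the DM's first $2T$ samples come from $j$. If the DM takes fewer than $2T$ samples, count all of them. We have $\sum_j\mathbb P_0(F_j^c)\le2T/n\le J/8$, so some $j$ has $\mathbb P_0(F_j)\ge7/8$. The event $F_j$ depends on the stream of $j$ only through its first $n$ entries. Hence $\mathbb P_j(F_j)\ge3/4$.

By Hoeffding's inequality, all $A_{j'}$ are within $\delta_0/4$ of their means with probability at least $1-2Je^{-k/(2M^4)}$. This is at least $3/4$ when $C_0$ is large. So, with $\mathbb P_j$-probability at least $1/2$, the event $F_j$ holds and $A_j\ge A_{j'}+\delta_0/2$ for all $j'\ne j$.

On that event there are two possibilities.

- The DM takes more than $2T$ samples. Then at least $T/B$ episodes are irregular.
- It takes at most $2T$ samples. Then at least $T/2$ episodes do not sample $j$, and each has conditional regret at least $H'\delta_0/32$.

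Conditional regrets are always nonnegative. Therefore
$$\mathbb E\,\Delta(T)\ge\frac12\min\Big\{\frac{H'T}{2B},\frac{H'T\delta_0}{64}\Big\}\ge\frac{cH\sqrt{kJT}}{M^2}\ge cH\sqrt{\frac{\kappa NST}{\ln^5(NS)}}.$$
Taking the larger of the bounds in Parts 1 and 2 proves the theorem. ∎

### B.5 Proof of Proposition 5.3

We reduce from Set Packing, which is NP-hard. Given sets $Q_1,\dots,Q_N\subseteq[M]$, take $B=1$ and $H=M+N$. Arm $n$ stores the clock and dies if it is passive at a step in $Q_n$. It pays $1$ if it is alive and active at step $M+n$. This uses $O(H)$ states and deterministic transitions.

The arms that pay in an episode correspond to pairwise disjoint sets, and every disjoint family can be achieved. So each suboptimal episode has regret at least $1$.

Choose $T$ polynomially large, so that the assumed regret bound is at most $T/2$. By Markov's inequality, $\Delta(T)<T$ with probability at least $1/2$. In that case, some episode exhibits a maximum packing. Simulating the learner therefore places Set Packing in RP. ∎
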